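# Lowering the Noise Floor of the APC Algorithm: A Multi-Round Kantorovich Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Accelerated projection-based consensus (APC) solves a linear system at a speed set by the condition number $\kappa$ of the averaged row projections. If the squared row norms differ by a factor $\rho$, its limiting mean square error (MSE) can be about $\rho/4$ times the Cramér–Rao bound (CRB). We study how much of this loss can be removed in $T$ communication rounds. Let $\vartheta=\ln\frac{\sqrt{\kappa\rho}+1}{\sqrt{\kappa\rho}-1}$. For white noise, $T-1$ further rounds started at the APC limit bring the MSE within a factor $\coth^2(T\vartheta)$ of the CRB. Conversely, suppose that $\kappa$ is rational, that signal and noise are Gaussian with signal-to-noise ratio $\tau\ge4$, and that the server receives only sums of $o(s^2)$ bits, where $s\to\infty$ is the number of unknowns. Then every $T$-round protocol, even a nonlinear, biased or randomized one, loses a factor of at least $\frac{\sqrt\tau-1}{\sqrt\tau+1}\coth^2(T\vartheta)$ on some system. For $\kappa=1$ the two bounds meet for every $T$ as $\tau\to\infty$. For $\kappa>1$ the upper bound also uses $O(\sqrt\kappa\ln(\tau\kappa\rho))$ initial rounds of APC.**

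***Index Terms*—Linear equations, distributed algorithms, Cramér–Rao bound, Kantorovich inequality, communication lower bounds.**

## I. Introduction

The APC algorithm of Azizan-Ruhi, Lahouti, Avestimehr and Hassibi [1] solves a linear system whose equations are spread over many agents, with a server that only averages. It works with projections, so its speed depends on the directions of the equations and not on their lengths. This can make it much faster than gradient methods on heterogeneous data [2].

Zhang, Xue, Qi and Wang [3] analyzed APC under additive noise and split its error into a transient and a noise floor. Ignoring lengths has a price there. Like Cimmino's method [4], APC converges to a weighted least-squares estimate that trusts weak and strong equations equally. If the squared row norms lie within a factor $\rho$, the Kantorovich inequality [5] bounds the resulting loss in MSE by $(\rho+1)^2/(4\rho)$, and this value is attained. We ask whether another federated algorithm can remove the loss and keep the speed.

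To our knowledge, existing lower bounds do not answer this question. Arjevani and Shamir [6] bound the number of rounds under a span assumption, and treat arbitrary messages for one round only. Recent bounds for randomized solvers [7], [8] count matrix–vector products. These works measure optimization error for a worst-case right-hand side, rather than estimation error under noise. Celentano, Montanari and Wu [9] find the exact estimation error of first-order methods for i.i.d. Gaussian matrices. Fisher-information bounds such as [10] charge for bits rather than rounds.

This paper shows that the worst-case loss is governed by $\coth^2(T\vartheta)$. We correct the noise floor stated in [3] (see Lemma 1) and give a refinement of APC that achieves this factor (see Theorem 1). The main result is a lower bound for all protocols that aggregate subquadratically many bits, with Gaussian signal and noise and rational $\kappa$ (see Theorem 2). In high dimension and at high signal-to-noise ratio (SNR), the two bounds agree, including the constant, if $\kappa=1$ or if $T$ is large compared with the convergence time of APC (see Theorem 3). Thus the cost of approaching the CRB scales with $\sqrt{\kappa\rho}$, although the convergence rate of APC depends on $\kappa$ alone.

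The refinement is a variant of Chebyshev semi-iteration [11]. The lower bound borrows hidden rotations and chain-like instances from [6], [12], and the round-by-round argument for pointer chasing from [13]. The ingredients that produce the sharp constant are a covariance inequality (Lemma 2) and a ring of equations with a hidden twist (Definition 2).

*Notations*: All quantities are real. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The Chebyshev polynomials of the second kind satisfy $U_{k-1}(\cos\phi)=\sin(k\phi)/\sin\phi$, with $U_{-1}=0$. The symbols $C_1,C_2$ denote absolute constants.

## II. Model

Let
$$y=Ax^*+w,\qquad A\in\mathbb R^{M\times s},$$
where $w$ has mean zero and covariance $\sigma^2I$. Agent $\ell$ holds the row $A_\ell$ and the entry $y_\ell$. Put $\Xi=\operatorname{diag}(\|A_\ell\|^{-2})$ and $X=\frac1MA^\top\Xi A$. We consider the class $\mathcal C$ of matrices with
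$$1\le\|A_\ell\|^2\le\rho,\qquad \mu I\preceq MX\preceq\kappa\mu I, \tag{1}$$
where $\mu,\kappa,\rho$ are known. Since $X\preceq I$, we may assume $\kappa\mu\le M$. Assume also that $\Lambda:=\kappa\rho>1$, and define
$$\alpha=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \vartheta=\ln\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}.$$
Then $\cosh\vartheta=\frac{\Lambda+1}{\Lambda-1}$ and $\sinh\vartheta=\frac{2\sqrt\Lambda}{\Lambda-1}$.

For an estimate $\hat x$ we compare
$$\mathrm{MSE}=\mathbb E\|\hat x-x^*\|^2\quad\text{with}\quad \mathrm{CRB}=\sigma^2\operatorname{tr}(A^\top A)^{-1}.$$
The latter is the MSE of centralized least squares, and is the Cramér–Rao bound for Gaussian noise. By (1), the matrix $H=A^\top A/\mu$ satisfies $I\preceq H\preceq\Lambda I$. Hence
$$\frac{s\sigma^2}{\mu\Lambda}\le\mathrm{CRB}\le\frac{s\sigma^2}{\mu}. \tag{2}$$

APC starts from $x_\ell(0)=A_\ell^\top y_\ell/\|A_\ell\|^2$ and their average $\bar x(0)$. With $P_\ell^\perp$ the projection onto the null space of $A_\ell$, it iterates
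$$x_\ell(t+1)=x_\ell(t)+\gamma P_\ell^\perp(\bar x(t)-x_\ell(t)),$$
$$\bar x(t+1)=\frac\eta M\sum_\ell x_\ell(t+1)+(1-\eta)\bar x(t).$$
We use the tuning of [1], [3] for the spectral interval in (1):
$$(\gamma-1)(\eta-1)=\alpha^2,\qquad \gamma\eta\mu/M=(1-\alpha)^2. \tag{3}$$

Algorithm 1 appends a second stage to APC. It uses $T_0+T$ rounds, counting the round that forms $\bar x(0)$.

> **Algorithm 1: APC followed by refinement**
>
> **Input:** integers $T_0\ge0$ and $T\ge1$.
>
> 1. Run $T_0$ iterations of APC and set $u_1=\bar x(T_0)$. If $\kappa=1$, instead take $T_0=0$ and $u_1=(M/\mu)\bar x(0)$.
> 2. For $k=1,\dots,T-1$, every agent computes $A_\ell^\top(y_\ell-A_\ell u_k)$. From their sum the server forms
> $$u_{k+1}=\beta_k\Big(u_k+\frac{2A^\top(y-Au_k)}{\mu(\Lambda+1)}\Big)+(1-\beta_k)u_{k-1},$$
> where $\beta_k=2\cosh\vartheta\,\sinh(k\vartheta)/\sinh((k+1)\vartheta)$. Since $\beta_1=1$, no $u_0$ is needed.
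>
> **Output:** $u_T$.

*Definition 1*: A $(T,B)$-*protocol* runs for $T$ rounds over an abelian group with at most $2^B$ elements, where $B\ge1$. In each round, every agent chooses a group element as an arbitrary function of its index, its data, shared random coins and the earlier sums. The server receives the sum and broadcasts it. The estimate is an arbitrary function of the coins and the $T$ sums.

*Remark 1*: At finite precision, APC and Algorithm 1 are such protocols with $B=O(s\log s)$; see the proof of Theorem 3. Some bandwidth limit is necessary for a lower bound. With $B$ of order $s^2\log s$ and $M=O(s)$, the server can collect $A^\top A$ and $A^\top y$ in one round.

## III. Analysis

We first establish the upper bound and then construct the hard systems. All proofs are in the Appendix.

*Lemma 1*: Let $A\in\mathcal C$ and
$$x_\infty=(A^\top\Xi A)^{-1}A^\top\Xi y=x^*+\tfrac1MX^{-1}A^\top\Xi w. \tag{4}$$
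Then $\|\bar x(t)-x_\infty\|\le(2t+1)\alpha^t\|x_\infty\|$.

*Remark 2*: Theorem 3 of [3] has an extra factor $1/(1+\eta)$ in the noise term. It arises because the last block of the forcing vector in the state equation is set to zero there, whereas it equals $\frac{\gamma\eta}MA^\top\Xi w$. For example, if $s=1$ and all $A_\ell=1$, then APC returns the mean of the $y_\ell$, in agreement with (4).

*Lemma 2*: For $A\in\mathcal C$, write $\operatorname{Cov}(x_\infty)=(\sigma^2/\mu)\Sigma$. Then
$$\Sigma\preceq\frac{(\Lambda+1)I-H}{\Lambda}.$$

The lemma does not require $X$ and $H$ to commute. It bounds the excess covariance $\Sigma-H^{-1}$ by a function of $H$ that vanishes at both ends of $[1,\Lambda]$. This is why Algorithm 1 uses Chebyshev polynomials of the second kind.

***Theorem 1***: Let $A\in\mathcal C$ and let $x^*$ be fixed.

(a) If $u_1=x_\infty$, as is the case when $\kappa=1$, then $u_T$ is unbiased and
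$$\operatorname{Cov}(u_T)\preceq\coth^2(T\vartheta)\,\sigma^2(A^\top A)^{-1}.$$

(b) In general, Algorithm 1 satisfies
$$\sqrt{\mathrm{MSE}}\le\coth(T\vartheta)\sqrt{\mathrm{CRB}}+(2T_0+1)\alpha^{T_0}\sqrt{\|x^*\|^2+s\sigma^2/\mu}.$$

For $T=\kappa=1$, part (a) is the Kantorovich bound $(\rho+1)^2/(4\rho)$.

The rest of this section uses the following *Gaussian setting*. Fix integers $q\ge p\ge1$, and let
$$\kappa=q/p,\qquad M=(p+q)s,\qquad \mu=2p.$$
The noise and the signal are independent, with
$$w\sim\mathcal N(0,\sigma^2I),\qquad x^*\sim\mathcal N\big(0,(\tau\sigma^2/\mu)I\big),\qquad \tau\ge4.$$
The MSE includes the average over $x^*$. The number $\tau$ is the SNR that (1) guarantees in every direction. The integers $p,q$ need not be coprime, so $M/s$ can be arbitrarily large.

*Definition 2 (Twisted Ring)*: Let $s=2Tn$ with $n\ge4$ even. Split $x^*$ into blocks $x_e\in\mathbb R^n$, indexed modulo $2T$. Fix a skew-symmetric orthogonal $n\times n$ matrix $K$ and an angle $\varphi\in(0,\pi)$, and put
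$$J=(\cos\varphi)I+(\sin\varphi)K\in SO(n).$$
Draw $R_0,\dots,R_{2T-1}$ from the Haar measure on $SO(n)$, independently of each other and of $(x^*,w)$. Extend them to all integer indices by $R_{i+2T}=R_iJ$. The matrices $Q_e=R_eR_{e+1}^\top$ then have period $2T$.

Given numbers $f_j,f'_j$ for $1\le j\le p+q$, the agents of *cluster* $e$ hold the equations
$$y_{e,j}=f_jx_e+f'_jQ_ex_{e+1}+w_{e,j}, \tag{5}$$
one scalar equation each. The associated *open chain* is the matrix $\Gamma$ acting on scalars $h_{-T},\dots,h_T$ by
$$(\Gamma h)_{e,j}=f_jh_e+f'_jh_{e+1},\qquad -T\le e<T.$$

In our application, weak equations measure sums of neighboring blocks and strong equations measure differences. We take $J$ close to $-I$, so a centralized solver can close the ring and determine every block from the strong equations. Closing the ring, however, requires applying the unknown twist to the data. We will show that $T$ rounds are too few for this, using the following standard result.

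*Theorem (Concentration on $SO(n)$ [14, Theorem 5.17])*: If $V$ is Haar distributed on $SO(n)$ and $\Phi$ is $L$-Lipschitz for the Frobenius norm, then for $t>0$,
$$\mathbb P\big(\Phi(V)\ge\mathbb E\Phi(V)+t\big)\le e^{-(n-2)t^2/(24L^2)}.$$

*Lemma 3*: Let players $0,\dots,T$ hold independent inputs. Player $0$ holds a uniform unit vector $v_0\in\mathbb R^n$, and player $i\ge1$ holds a Haar matrix $V_i\in SO(n)$. Put
$$v_i=V_iv_{i-1}\quad(1\le i<T),\qquad v_T=V_TKV_T^\top v_{T-1}.$$
In each of $T$ rounds, all players simultaneously broadcast one of at most $2^b$ messages, $b\ge1$, determined by their own input and the earlier rounds. Let $P$ be an orthogonal projection of rank at most one, determined by the transcript and the inputs of players $0,\dots,T-1$. Then
$$\big(\mathbb E\|Pv_T\|^2\big)^{1/2}\le C_1T\,(Tb/n^2)^{1/4}.$$

The matrices $Q_e$ are dependent, but folding the ring in half reduces it to the situation of Lemma 3. This leads to a lower bound in terms of the open chain.

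*Lemma 4*: Suppose that every realization of the twisted ring lies in $\mathcal C$. For every $(T,B)$-protocol, the MSE averaged over the ring satisfies
$$\sqrt{\frac{\mu\,\mathbb E_A\mathrm{MSE}}{s\sigma^2}}\ge\left[\Big(\frac{\Gamma^\top\Gamma}{\mu}+\frac{I}{(1-|\cos\varphi|)\tau}\Big)^{-1}\right]_{00}^{1/2}-C_2T^3\tau\sqrt\Lambda\Big(\frac B{s^2}\Big)^{1/4}.$$

We can now state the lower bound.

***Theorem 2***: In the Gaussian setting, let $s=2Tn$ with $n\ge4$ even. For every $(T,B)$-protocol there is a matrix $A\in\mathcal C$ such that
$$\sqrt{\frac{\mathrm{MSE}}{\mathrm{CRB}}}\ge\sqrt{\frac{\sqrt\tau-1}{\sqrt\tau+1}}\,\coth(T\vartheta)-C_2T^3\tau\Lambda\Big(\frac B{s^2}\Big)^{1/4}.$$

*Remark 3*: The proof allows each of the $2T$ clusters to pool its data and broadcast its own $B$-bit message in every round. The bound therefore also applies when these clusters are machines that send separate messages.

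To combine the two theorems, fix $p,q,\rho,\tau,T$ and define
$$r_T=\inf\ \limsup_{s\to\infty}\ \sup_{A\in\mathcal C}\frac{\mathrm{MSE}}{\mathrm{CRB}}.$$
The infimum is over sequences of $(T,B)$-protocols with $B=o(s^2)$.

***Theorem 3***: In the Gaussian setting, for every $T\ge1$,
$$r_T\ge\frac{\sqrt\tau-1}{\sqrt\tau+1}\coth^2(T\vartheta).$$
If $\kappa=1$, then $r_T\le\coth^2(T\vartheta)$, and so
$$\lim_{\tau\to\infty}r_T=\coth^2(T\vartheta).$$
If $\kappa>1$ and $T>T_0:=\lceil\sqrt\kappa\ln(\tau\Lambda)\rceil$, then
$$r_T\le\Big(\frac T{T-T_0}+\frac2{\sqrt\tau}\Big)^2\coth^2(T\vartheta).$$

Theorem 3 limits what can be gained on the time scale of APC. Since $\tanh(T\vartheta)\le T\tanh\vartheta\le2T/\sqrt\Lambda$, any $T\le c\sqrt\kappa$ gives $r_T\ge\rho/(12c^2)$. The APC limit loses a factor of at most $\rho$. In $O(\sqrt\kappa)$ rounds, its worst-case noise floor can therefore be improved by at most a constant factor.

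The theorem also gives the cost of a target loss $r>1$. Fix $p,q$, and let $\rho,\tau\to\infty$ with $\ln\tau=o(\sqrt\rho)$. Then $T_0=o(\sqrt\Lambda)$ and $\vartheta\sim2/\sqrt\Lambda$. The least $T$ with $r_T\le r$ is therefore
$$\big(\tfrac12+o(1)\big)\sqrt{\kappa\rho}\ \operatorname{arcoth}\sqrt r. \tag{6}$$

*Remark 4*: For $\kappa>1$, a start-up phase that grows with the SNR cannot be avoided. Applying Lemma 4 to a geometric chain of the kind used in [6] gives $r_T\ge\tau(1-\alpha^2)\alpha^{2T}$.

## IV. Numerical Results

Table I evaluates the closed-form factor; it involves no simulation. Doubling $T$ applies the Kantorovich map $r\mapsto(r+1)^2/(4r)$, so a large loss falls by about 6 dB per doubling.

**Table I. The factor $\coth^2(T\vartheta)$**

| $\kappa\rho$ | $T=1$ | $2$ | $4$ | $8$ | $16$ | $32$ | $64$ |
|---|---|---|---|---|---|---|---|
| $10^2$ | 25.5 | 6.89 | 2.26 | 1.18 | 1.01 | 1.00 | 1.00 |
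| $10^3$ | 250.5 | 63.1 | 16.3 | 4.59 | 1.70 | 1.07 | 1.00 |
| $10^4$ | 2500.5 | 625.6 | 156.9 | 39.7 | 10.4 | 3.13 | 1.36 |

For example, take $\kappa=1$ and a 40 dB spread of row energies, so that $\rho=10^4$. APC reaches its limit in one iteration. Yet, at sufficiently high SNR, 45 rounds are necessary and sufficient for $r_T\le2$, that is, for coming within 3 dB of the CRB. In the regime of (6), this target costs about $0.44\sqrt{\kappa\rho}$ rounds.

## V. Conclusion

We have bounded how far the noise floor of APC can be lowered in $T$ rounds. For subquadratic bandwidth in the high-dimensional Gaussian setting, the optimal worst-case loss at high SNR is $\coth^2(T\vartheta)$ when $\kappa=1$. It is asymptotic to the same expression when $\kappa>1$ and $T$ is large compared with $T_0$. APC followed by a three-term recursion attains it. We have not determined the exact loss when $\kappa>1$ and $T=O(T_0)$.

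## Appendix: Proofs of Main Results

*Proof of Lemma 1*: Since $A_\ell P_\ell^\perp=0$, we have $A_\ell x_\ell(t)=y_\ell$ for all $t$. Hence
$$P_\ell^\perp(\bar x-x_\ell)=\bar x-x_\ell-A_\ell^\top(A_\ell\bar x-y_\ell)/\|A_\ell\|^2.$$
Let $m(t)=\frac1M\sum_\ell x_\ell(t)$ and $d(t)=\bar x(t)-x_\infty$. Averaging the agents' updates gives
$$m(t+1)=(1-\gamma)m(t)+\gamma\bar x(t)-\gamma Xd(t).$$
With the convention $\bar x(-1)=\bar x(0)$, we also have $\eta m(t)=\bar x(t)-(1-\eta)\bar x(t-1)$ for $t\ge0$. Eliminating $m$ and using (3),
$$d(t+1)=\big((1+\alpha^2)I-\gamma\eta X\big)d(t)-\alpha^2d(t-1).$$

The spectrum of $\gamma\eta X$ lies in $[(1-\alpha)^2,(1+\alpha)^2]$. So each eigenvalue of the matrix multiplying $d(t)$ has the form $2\alpha z$ with $|z|\le1$. On its eigenspace,
$$d(t)=\alpha^t\big(U_t(z)-\alpha U_{t-1}(z)\big)d(0).$$
The claim follows from $|U_t(z)|\le t+1$, $d(0)=(X-I)x_\infty$ and $0\preceq X\preceq I$. ∎

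*Proof of Lemma 2*: Put $\bar A=\Xi^{1/2}A/\sqrt\mu$ and $N=\bar A^\top\bar A$. Then $I\preceq N\preceq\kappa I$, and
$$H=\bar A^\top\Xi^{-1}\bar A,\qquad \Sigma=N^{-1}\bar A^\top\Xi\bar AN^{-1}.$$
For a unit vector $v$, let $a=\bar AN^{-1}v$ and $b=\bar Av/\sqrt\kappa$. With $d_\ell=\|A_\ell\|^2$,
$$v^\top(\Sigma+H/\Lambda)v=\sum_\ell\big(a_\ell^2/d_\ell+d_\ell b_\ell^2/\rho\big).$$
Each summand is convex in $d_\ell\in[1,\rho]$. It is therefore at most the larger endpoint value,
$$\tfrac12(1+\rho^{-1})(a_\ell^2+b_\ell^2)+\tfrac12(1-\rho^{-1})|a_\ell^2-b_\ell^2|.$$

We have $a^\top b=\kappa^{-1/2}$ and
$$\|a\|^2+\|b\|^2=v^\top(N^{-1}+N/\kappa)v\le1+\kappa^{-1}.$$
Thus $\|a\pm b\|\le1\pm\kappa^{-1/2}$, and Cauchy–Schwarz gives $\sum_\ell|a_\ell^2-b_\ell^2|\le1-\kappa^{-1}$. The whole sum is at most
$$\tfrac12(1+\rho^{-1})(1+\kappa^{-1})+\tfrac12(1-\rho^{-1})(1-\kappa^{-1})=1+\Lambda^{-1}.\qquad∎$$

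*Proof of Theorem 1*: Let $x_{\rm LS}=(A^\top A)^{-1}A^\top y$. Define
$$z(h)=\frac{\Lambda+1-2h}{\Lambda-1},\qquad \psi(h)=\frac{\sinh\vartheta}{\sinh(T\vartheta)}U_{T-1}(z(h)).$$
The vectors $\Delta_k=\sinh(k\vartheta)(u_k-x_{\rm LS})$ satisfy $\Delta_0=0$ and $\Delta_{k+1}=2z(H)\Delta_k-\Delta_{k-1}$. Hence
$$u_T=x_{\rm LS}+\psi(H)(u_1-x_{\rm LS}). \tag{7}$$

(a) Both $x_\infty$ and $x_{\rm LS}$ are linear and unbiased, so $x_\infty-x_{\rm LS}=Dw$ with $DA=0$. This difference is uncorrelated with $x_{\rm LS}$ and has covariance $(\sigma^2/\mu)(\Sigma-H^{-1})$. By Lemma 2,
$$\Sigma-H^{-1}\preceq\frac{(H-I)(\Lambda I-H)}{\Lambda}H^{-1}=\frac{I-z(H)^2}{\sinh^2\vartheta}H^{-1}.$$
Since $(1-z^2)U_{T-1}(z)^2\le1$ on $[-1,1]$, equation (7) gives
$$\frac\mu{\sigma^2}\operatorname{Cov}(u_T)=H^{-1}+\psi(H)(\Sigma-H^{-1})\psi(H)\preceq\Big(1+\frac1{\sinh^2(T\vartheta)}\Big)H^{-1}.$$
The last factor equals $\coth^2(T\vartheta)$.

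(b) We have $\|\psi(H)\|\le T\sinh\vartheta/\sinh(T\vartheta)\le1$. So replacing $x_\infty$ by $\bar x(T_0)$ in (7) moves $u_T$ by at most $\|\bar x(T_0)-x_\infty\|$. Lemma 2 gives $\Sigma\preceq I$, and hence $\mathbb E\|x_\infty\|^2\le\|x^*\|^2+s\sigma^2/\mu$. Apply Lemma 1 and Minkowski's inequality. ∎

*Proof of Lemma 3*: Let $k=\lceil\sqrt{Tb}\rceil$. We may assume $k<n$, since otherwise the claim is trivial for $C_1\ge2$. Let $\mathcal F_i$ be generated by the first $i$ rounds and the inputs of players $0,\dots,i-1$. Define
$$\phi_i=\sup_P\big(\mathbb E\|Pv_i\|^2\big)^{1/2},$$
where $P$ ranges over $\mathcal F_i$-measurable orthogonal projections of rank at most $k$. Then $\phi_0=\sqrt{k/n}$. It suffices to prove, for $0\le i<T$, that
$$\phi_{i+1}\le\phi_i+\sqrt{\frac k{n-1}}+\sqrt{\frac{96(1+Tb)}{(n-2)k}}, \tag{8}$$
because $\phi_0$ and both increments are $O((Tb/n^2)^{1/4})$.

Let $\mathcal G$ be generated by $\mathcal F_i$ and the messages of players $i+1,\dots,T$ in round $i+1$. Then $\mathcal F_{i+1}$ is generated by $\mathcal G$ and the input of player $i$. The inputs consistent with a partial transcript form a product set. Conditionally on $\mathcal G$, this has three consequences:

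- The inputs of players $i$ and $i+1$ are independent.
- The input of player $i$ has the same law as it has given $\mathcal F_i$.
- The law of $V_{i+1}$ is Haar measure conditioned on a set of some measure $\nu$.

The number $\nu$ is the product of the conditional probabilities of the messages of player $i+1$, each given the preceding rounds. So $\mathbb E\ln(1/\nu)$ is a sum of at most $T$ conditional entropies, and is at most $Tb$.

Let $P'$ project onto $k$ leading eigenvectors of $\mathbb E[v_iv_i^\top\mid\mathcal F_i]$, and put $u=(I-P')v_i$. That matrix has trace one, so $\mathbb E[uu^\top\mid\mathcal G]\preceq I/k$.

Write $v_{i+1}=Z(V_{i+1})v_i$, where $Z(V)$ is $V$ or $VKV^\top$. Fix a projection $P$ admissible for $\phi_{i+1}$. Since $Z(V)$ is orthogonal,
$$\big(\mathbb E\|Pv_{i+1}\|^2\big)^{1/2}\le\phi_i+\big(\mathbb E\|PZ(V_{i+1})u\|^2\big)^{1/2}. \tag{9}$$

For deterministic $V$, define
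$$\Phi(V)=\big(\mathbb E[\|PZ(V)u\|^2\mid\mathcal G]\big)^{1/2}.$$
Given $\mathcal G$, the pair $(P,u)$ is independent of $V_{i+1}$. The last expectation in (9) therefore equals $\mathbb E\,\Phi(V_{i+1})^2$.

As a function of $Z$, $\Phi$ is a seminorm bounded by $\|Z\|_F/\sqrt k$. Hence it is $(2/\sqrt k)$-Lipschitz in $V$. For Haar $V$, the vector $Z(V)u$ is uniform on the sphere of radius $\|u\|\le1$ in $\mathbb R^n$ or in $u^\perp$. So the Haar mean $\bar\Phi$ is at most $\sqrt{k/(n-1)}$. With $c=(n-2)k/96$, concentration gives
$$\mathbb E\big[(\Phi(V_{i+1})-\bar\Phi)_+^2\mid\mathcal G\big]\le\int_0^\infty\min\{1,e^{-ct}/\nu\}\,dt=\frac{1+\ln(1/\nu)}c.$$
Taking expectations and substituting in (9) proves (8). ∎

*Proof of Lemma 4*: Rescale so that $\sigma=1$. Allow each cluster to broadcast one of at most $2^B$ messages per round. This simulates the given protocol, since clusters can broadcast their partial sums.

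We may take $\hat x$ to be the conditional mean of $x^*$ given the transcript and coins. Then $\mathbb E\|\hat x_0\|^2\le n\tau/\mu$. Any $2T$ consecutive $R_i$ are independent Haar matrices, so the law of the ring is invariant under cyclic shifts. It therefore suffices to bound the error in block $0$, for every protocol.

*Step 1: projection onto linear estimates.* For $-T\le i\le T$ and $-T\le e<T$, put
$$z_i=R_i^\top x_i,\quad \tilde w_{e,j}=R_e^\top w_{e,j},\quad \tilde y_{e,j}=R_e^\top y_{e,j},\quad \hat z=R_0^\top\hat x_0.$$
Then (5) becomes
$$\tilde y_{e,j}=f_jz_e+f'_jz_{e+1}+\tilde w_{e,j},\qquad z_T=J^\top z_{-T}. \tag{10}$$
The vectors $z_{-T},\dots,z_{T-1}$ and $\tilde w_{e,j}$ are independent isotropic Gaussians, independent of the $R_i$.

For random vectors in $\mathbb R^n$, use the inner product $\langle u,v\rangle=\frac1n\mathbb E\,u^\top v$ and its norm $\|\cdot\|_*$. Abbreviate $(e,j)$ to $a$. Let $\mathcal S$ be the span of all $\tilde y_a$ and $K\tilde y_a$ with deterministic scalar coefficients. Decompose
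$$\hat z=\sum_a(c_aI+c'_aK)\tilde y_a+\zeta,\qquad \zeta\perp\mathcal S.$$

All matrix blocks in the Gaussian model (10) lie in the algebra spanned by $I$ and $K$, which is closed under transposition. By the Gaussian conditioning formula, the conditional means of $z_0$ and $K\tilde w_a$, given $y$, the $R_i$ and the coins, belong to $\mathcal S$. The vector $\zeta$ is a function of these conditioning variables, so it is orthogonal to $z_0$ and to $K\tilde w_a$. Consequently,
$$c'_a=\langle\hat z,K\tilde w_a\rangle,\qquad \|\hat z-z_0\|_*\ge\Big\|\sum_ac_a\tilde y_a-z_0\Big\|_*-\sqrt{1+\tau\Lambda}\,\|c'\|. \tag{11}$$
Here we used that the covariance of $\tilde y$ has norm at most $1+\tau\Lambda$.

*Step 2: folding the ring bounds $c'$.* Fix $e$ with $-T\le e<T$ and a unit vector $\lambda\in\mathbb R^{p+q}$. Let $g=\sum_j\lambda_jw_{e,j}\sim\mathcal N(0,I_n)$. Define
$$G_i=R_{e+1-i}R_{e+i}^\top\quad(1\le i\le T),$$
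$$V_i=R_{e+i+1}R_{e+i}^\top\quad(1\le i<T),\qquad V_T=R_{e+T}.$$
These $2T$ matrices are independent and Haar distributed, because $R_{e-T+1},\dots,R_{e+T}$ are. Moreover,
$$Q_e=G_1,\qquad Q_{e+T}=V_TJ^\top V_T^\top G_T^\top,$$
$$Q_{e+i}=V_i^\top,\qquad Q_{e-i}=G_{i+1}V_iG_i^\top\quad(1\le i<T).$$

Condition on the coins, $x^*$, all $G_i$, the noise outside cluster $e$, all $w_{e,j}-\lambda_jg$, and $\|g\|$. The remaining randomness consists of the independent variables $v_0=G_1^\top g/\|g\|$ and $V_1,\dots,V_T$.

Player $0$ can now simulate cluster $e$. For $1\le i<T$, player $i$ can simulate clusters $e+i$ and $e-i$. Player $T$ can simulate cluster $e+T$. Thus Lemma 3 applies with $b=2B$, and its final vector is
$$v_T=R_{e+T}KR_e^\top g/\|g\|.$$

Let $\xi=R_{e+T}R_0^\top\hat x_0$. Since $e-T<0\le e+T$, the possibly empty product $R_0R_{e+T}^\top=Q_0\cdots Q_{e+T-1}$ involves only the $G_i$ and $V_1,\dots,V_{T-1}$. The projection $P$ onto $\xi$ is therefore admissible in Lemma 3. Put $\delta=C_1T(2TB/n^2)^{1/4}$. By Cauchy–Schwarz,
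$$\Big|\sum_j\lambda_jc'_{e,j}\Big|=\frac1n\Big|\mathbb E\big[\|g\|\,\xi^\top v_T\big]\Big|\le\frac1n\big(\mathbb E\|\xi\|^2\big)^{1/2}\big(\mathbb E\,\|g\|^2\|Pv_T\|^2\big)^{1/2}\le\delta\sqrt{\tau/\mu}.$$
This holds for every $\lambda$ and $e$, so $\|c'\|\le\delta\sqrt{2T\tau/\mu}$. Since $n=s/(2T)$, the last term in (11) is at most
$$C_2T^3\tau\sqrt{\Lambda/\mu}\,(B/s^2)^{1/4}.$$

*Step 3: the linear estimate.* Let $\mathbf e_0$ be the coordinate vector at index $0$, and put $h=\Gamma^\top c-\mathbf e_0$. The only correlated pair among the $z_i$ has $\langle z_T,z_{-T}\rangle=(\tau/\mu)\cos\varphi$. With $\tau'=(1-|\cos\varphi|)\tau/\mu$, we get
$$\Big\|\sum_ac_a\tilde y_a-z_0\Big\|_*^2=\frac\tau\mu\big(\|h\|^2+2h_Th_{-T}\cos\varphi\big)+\|c\|^2\ge\tau'\|\Gamma^\top c-\mathbf e_0\|^2+\|c\|^2.$$
The minimum of the right side over $c$ is $[(\Gamma^\top\Gamma+I/\tau')^{-1}]_{00}$. Substitute in (11) and multiply by $\sqrt\mu$. ∎

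*Proof of Theorem 2*: In Definition 2, take $p$ pairs $(f_j,f'_j)=(1,1)/\sqrt2$ and $q$ pairs $(f_j,f'_j)=\sqrt{\rho/2}\,(1,-1)$. Let $\varepsilon=\tau^{-1/2}\le\frac12$ and $\cos\varphi=2\varepsilon-1$.

The squared row norms are $1$ and $\rho$. Define the orthogonal matrix $S$ by $(Sx)_e=Q_ex_{e+1}$. Then
$$MX=(p+q)I-\frac{q-p}2(S+S^\top),\qquad H=\frac{\Lambda-1}4\big(2\cosh\vartheta\,I-S-S^\top\big).$$
The spectrum of $MX$ lies in $[2p,2q]$, so $A\in\mathcal C$.

We first compute the CRB. The Poisson kernel expansion gives
$$H^{-1}=\Lambda^{-1/2}\sum_{k\in\mathbb Z}e^{-|k|\vartheta}S^k.$$
The trace of $S^k$ vanishes unless $2T$ divides $k$. The matrix $S^{2T}$ is block diagonal with blocks $R_eJ^\top R_e^\top$, so $\operatorname{tr}S^{2Tm}=s\cos(m\varphi)$. For every realization,
$$\frac{\mu\,\mathrm{CRB}}{s\sigma^2}=\frac{\sinh(2T\vartheta)}{\sqrt\Lambda\,(\cosh(2T\vartheta)-\cos\varphi)}\le\frac{\tanh(T\vartheta)}{(1-\varepsilon)\sqrt\Lambda}. \tag{12}$$

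Next consider the open chain. The matrix $H_0=\Gamma^\top\Gamma/\mu$ is $(\Lambda-1)/4$ times a tridiagonal matrix. That matrix has off-diagonal entries $-1$, interior diagonal entries $2\cosh\vartheta$, and first and last diagonal entries $\cosh\vartheta$. For $h_i=\cosh((T-|i|)\vartheta)$, direct substitution gives $H_0h=\sqrt\Lambda\sinh(T\vartheta)\,\mathbf e_0$. Hence
$$[H_0^{-1}]_{00}=\coth(T\vartheta)/\sqrt\Lambda.$$

For any $h$, link $e$ contributes at least $p(h_e^2+h_{e+1}^2)$ to $\|\Gamma h\|^2$. Thus $H_0\succeq I/2$, and
$$\frac{I}{(1-|\cos\varphi|)\tau}=\frac\varepsilon2I\preceq\varepsilon H_0.$$
By Lemma 4,
$$\sqrt{\frac{\mu\,\mathbb E_A\mathrm{MSE}}{s\sigma^2}}\ge\sqrt{\frac{\coth(T\vartheta)}{(1+\varepsilon)\sqrt\Lambda}}-C_2T^3\tau\sqrt\Lambda\Big(\frac B{s^2}\Big)^{1/4}.$$
Some realization has MSE at least the average. Divide by $\sqrt{\mu\,\mathrm{CRB}/(s\sigma^2)}$, using (12) for the first term and (2) for the second. ∎

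*Proof of Theorem 3*: The lower bound follows from Theorem 2 along $s=2Tn$.

For the upper bounds, first use exact arithmetic. The case $\kappa=1$ is Theorem 1(a). For $\kappa>1$, run Algorithm 1 with inputs $T_0$ and $T-T_0$. Theorem 1(b), Minkowski's inequality over $x^*$, and (2) give
$$\sqrt{\mathrm{MSE}/\mathrm{CRB}}\le\coth((T-T_0)\vartheta)+(2T_0+1)\alpha^{T_0}\sqrt{(\tau+1)\Lambda}.$$
By concavity of $\tanh$, the first term is at most $\frac T{T-T_0}\coth(T\vartheta)$. Put $Y=\tau\Lambda\ge4$. Since $\alpha\le e^{-2/\sqrt\kappa}$, we have $\alpha^{T_0}\le Y^{-2}$. The second term is therefore at most
$$\sqrt{\frac5{4\tau}}\,\frac{2\ln Y+3}{Y}\le\frac2{\sqrt\tau}\le\frac2{\sqrt\tau}\coth(T\vartheta).$$

It remains to quantize the messages. Take $\sigma=1$. For fixed parameters, the algorithm consists of a fixed number of linear steps whose norms are polynomially bounded in $s$, uniformly over $\mathcal C$. Its exact messages are centered Gaussians with polynomially bounded variances.

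Round each transmitted coordinate to a multiple of $s^{-c}$ and clip it at $\pm s^c$, for a large constant integer $c$. The sums can then be computed without overflow in a group with $B=O(s\log s)$. Unless clipping occurs, the output changes by $o(1)$. Clipping has superpolynomially small probability, and the quantized output is always polynomially bounded. Since $\mathrm{CRB}=\Theta(s)$, the ratio $\mathrm{MSE}/\mathrm{CRB}$ increases by at most $o(1)$. ∎

*Proof of Remark 4*: Take $\varphi=\pi/2$ and $(f_j,f'_j)=(1,\alpha)/\sqrt{1+\alpha^2}$ for all $j$. The rows have unit norm and $MX=(p+q)I+\frac{q-p}2(S+S^\top)$, so $A\in\mathcal C$. The vector $h_i=(-\alpha)^{T-i}$ lies in the kernel of $\Gamma$. Therefore
$$\big[(\Gamma^\top\Gamma/\mu+I/\tau)^{-1}\big]_{00}\ge\tau h_0^2/\|h\|^2\ge\tau(1-\alpha^2)\alpha^{2T}.$$
Apply Lemma 4 and (2). ∎

## References

[1] N. Azizan-Ruhi, F. Lahouti, A. S. Avestimehr, and B. Hassibi, "Distributed solution of large-scale linear systems via accelerated projection-based consensus," *IEEE Trans. Signal Process.*, vol. 67, 2019.

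[2] B. Velasevic, R. Parasnis, C. G. Brinton, and N. Azizan, "Distributed linear solvers and data heterogeneity," arXiv:2304.10640.

[3] J. Zhang, Y. Xue, Y. Qi, and J. Wang, "The APC algorithm of solving large-scale linear systems: A generalized analysis," arXiv preprint, Sep. 2022.

[4] T. Elfving, "Block-iterative methods for consistent and inconsistent linear equations," *Numer. Math.*, vol. 35, 1980.

[5] A. W. Marshall and I. Olkin, "Matrix versions of the Cauchy and Kantorovich inequalities," *Aequationes Math.*, vol. 40, 1990.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[8] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874.

[9] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

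[10] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[11] G. H. Golub and R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numer. Math.*, vol. 3, 1961.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[14] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.
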